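# Universal State Probing on Individual Sequences: Minimax Regret Against Finite-Memory Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees a system only through costly probes uses each probe both to act and to schedule the next one. We ask how closely such an agent, with no model, can approach the best probing-and-action policy chosen in hindsight. The state sequence is arbitrary but fixed in advance, and the benchmark is any class of at most $e^{\sqrt T}$ deterministic policies with $K$ memory states. We prove that the minimax regret over $T$ steps is $T\exp(-\Theta(\sqrt{\ln T\,\ln\ln T}))$ whenever $\sqrt{\ln T}\le K\le\exp((\ln T)^{1-\gamma})$, for any fixed $\gamma\in(0,1)$. Regret $T\exp(-\Omega(\sqrt{\ln T}))$ remains achievable for $K$ up to a small power of $T$. The lower bound holds on a slowly growing state space, for a single policy with unknown initial memory that uses only the last probed state and its age. We also control the missed query error, up to $o(T)$ expected excess misses, while asymptotically matching the probing rate of every benchmark policy that meets the target in each window of about $\sqrt T$ steps.

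## 1. Introduction

A remote controller must pay for telemetry, so it has to decide when to look as well as what to do. Talli, Popovski and Simeone [1] study this problem without assumptions on the state sequence. Their online conformal state probing policy controls the *missed query error* (MQE) on every sequence, but has no guarantee on its probing rate. Its efficiency is assessed numerically against the trained policy of [2], which decides from the last probed state and its age. For related conformal schemes with partial feedback, efficiency has been proved for i.i.d. inputs [3].

This paper asks for efficiency on every sequence. The obstacle is that probes feed the memory that schedules later probes. An agent that skips one probe of a policy no longer knows when that policy would probe next. This difficulty is absent from universal prediction [4], where observations are free. It is also absent from label-efficient prediction [5], where expert advice is free and paid labels lead to regret of order $T^{2/3}$. The closest work is by Feige, Koren and Tennenholtz [6], who compete with a class $\Pi$ of $K$-state policies under bandit feedback. They obtain regret $O(\sqrt{K|\Pi|}\,T\ln\ln T/\ln^{1/4}T)$ and a lower bound $\Omega(T/\ln^{3/2}T)$.

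We show that state probing (Sec. 2) lies strictly between the polynomial and logarithmic regimes. We introduce *recursive state probing* (RSP), whose regret on sequences fixed in advance is at most

$$
T\exp\Big(-c\sqrt{\ln T\cdot\ln\tfrac{\ln T}{\ln K}}\Big)\qquad\text{for }2\le K\le T^c,\quad \ln|\Pi|\le\sqrt T,
$$

where $c>0$ is a constant (Sec. 3). This is below $T/\ln^aT$ for every $a$, even when the memory is polynomially large. We then prove the lower bound $T\exp(-O(\sqrt{\ln T\ln\ln T}))$ for $K\ge\sqrt{\ln T}$ (Sec. 4). The same construction shows that no rate $T^{1-a}$ with $a>0$ holds for all finite state spaces.

Random time scales and threshold-based restarts come from [6]. Reducing the range of the losses by recursing on a baseline algorithm is an idea used in [7]. The noise in our lower bound follows the multiscale constructions of [6, 8], with dyadic Laplace variables as in [9]. The new ingredients are a recursion that reduces both the regret and the number of trajectories causing it, and a nested instance in which probes at one time scale cannot resolve the next.

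## 2. System Model

The state $s_t$ takes values in a finite set $\mathcal S$. The sequence $s_1,\dots,s_T$ is arbitrary but fixed in advance, so actions do not affect it. The horizon $T$ is known.

At time $t$ the agent selects a candidate action $\hat a_t$ from a finite set $\mathcal A$ and a probing decision $P_t\in\{0,1\}$. It may randomize, and we impose no computational limits. It observes $s_t$ if $P_t=1$ and observes nothing otherwise. It incurs the cost $C(s_t,\hat a_t,P_t)\in[0,1]$, where $C$ is a known function.

As in [1], an *outage* $O_t=1$ occurs when the utility of $\hat a_t$ in state $s_t$ falls too far below the optimum, and a probe allows the agent to correct the action. A representative cost is

$$
C=\tfrac12P_t+O_t(1-P_t).\tag{1}
$$

With $N_T=\sum_tO_t$, the MQE is $\mathrm{MQE}_T=N_T^{-1}\sum_tO_t(1-P_t)$, taken to be zero if $N_T=0$.

A *$K$-state policy* has a memory $z_t$ with at most $K$ values. Its decisions $(\hat a_t,P_t)$ are a function of $z_t$. Its next memory is a function of $z_t$ and, if $P_t=1$, of $s_t$. Policies based on the last probed state and an age of at most $L$ have $K=|\mathcal S|L$. The regret against a class $\Pi$ is

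$$
\mathrm{Reg}_T=\max_{s_1,\dots,s_T}\Big\{\mathbb E\sum_{t=1}^TC(s_t,\hat a_t,P_t)-\min_{\pi\in\Pi,\;z_1}\sum_{t=1}^TC\big(s_t,\hat a_t^{\pi,z_1},P_t^{\pi,z_1}\big)\Big\},
$$

where each policy is evaluated on its own run, with its own probes.

Let $\mathrm{Reg}^*(T,K)$ be the supremum of the smallest achievable regret over all $\mathcal S,\mathcal A,C$ and all classes of $K$-state policies with $\ln|\Pi|\le\sqrt T$. For comparison, the class of *all* $K$-state policies has $\ln|\Pi|\le K\ln(2|\mathcal A|)+K|\mathcal S|\ln K$. We write $(x)_+=\max(x,0)$. Constants in $O(\cdot)$ are universal unless stated otherwise.

## 3. Recursive State Probing

RSP first competes with the unknown initial memory of a single policy $\pi$, and selects among policies only at the end. Each level of the recursion uses the previous level as a baseline. It measures the saving of a trajectory of $\pi$ over that baseline by occasional extra probes, and it keeps the trajectory while the saving is large enough.

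**Competitiveness.** A *procedure* is an agent for a block of $n$ steps. For a state sequence on the block, let $a$ be its expected average cost, and let $c(z)$ be the average cost of $\pi$ started from memory $z$. A set $\mathcal V$ of initial memories is *separated* if their trajectories end in distinct memories. They are then distinct at all times. The procedure is *$(\varepsilon,b)$-competitive* if

$$
\sum_{z\in\mathcal V}\big(a-c(z)-\varepsilon\big)_+\le b\tag{2}
$$

for every state sequence and every separated $\mathcal V$.

Taking singletons shows that its regret per step is at most $\varepsilon+b$. Every procedure is both $(1,0)$-competitive and $(0,K)$-competitive. By convexity, repeating a procedure on consecutive blocks preserves (2).

**Selection.** Probing every step of a block reveals the expected cost of every procedure on that block. This permits selection among procedures.

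**Lemma 1.** *Given $I$ procedures of length $n$, a number $\delta\in(0,1)$ and an integer $Q\ge16\delta^{-3}\ln I$, there is a procedure of length $Qn$ whose expected average cost, on every sequence, is at most $\delta$ above that of repeating the best of them.*

*Proof.* For $Q$ rounds, $I$ experts and losses in $[0,1]$, the forecaster of [5, Thm. 1] observes each round with probability $\rho$ and has expected average regret at most $\sqrt{2\ln I/(\rho Q)}$. Apply it to blocks with $\rho=\delta/2$. The fully probed blocks add at most $\rho$ to the expected average cost. ∎

**Tracking game.** The core of RSP is a strategy for the following game. In each of $N$ rounds, fixed but unknown functions assign to each memory $z$ a successor $f_t(z)$ and a loss $x_t(z)\in[0,X]$, where $X\ge1$ is an integer. The player has three moves:

- *Idle:* incur loss $1$ and give up the memory held.
- *Follow:* incur and observe $x_t(z)$ for the memory $z$ held, and move to $f_t(z)$.
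- *Scout:* incur loss $X$, observe $f_t$ and $x_t$, and pick a memory for the next round.

For known $\sigma\ge0$ and $M>0$, we assume

$$
\sum_{z\in\mathcal V}\big(1-\sigma-x_t(z)\big)_+\le M\quad\text{whenever }f_t\text{ is injective on }\mathcal V.\tag{3}
$$

Hence the numbers $\mu_t(z')=M^{-1}\max_{z:f_t(z)=z'}(1-\sigma-x_t(z))_+$ sum to at most one, with an empty maximum read as zero.

> **Algorithm 1: Tracking**
>
> **Require:** integers $H\ge2$ and $G\ge1$. Set $\eta=1/H$, $Q=200H^4G$, $J=11H^5$ and $N=XQ^{2J}$.
>
> 1. Draw $j$ uniformly from $\{0,\dots,J-1\}$. Divide the rounds into *cells* of $m=XQ^{2j}$ rounds, *stretches* of $Q$ cells, and *epochs* of $Q$ stretches.
> 2. In each epoch, run a fresh copy of Exp3 [10] to choose one rule per stretch. The rules are "always idle" and the threshold rules $\theta\in\{\eta,2\eta,\dots,1\}$.
> 3. Rule $\theta$ idles by default. If no run is in progress at the start of a cell, it makes an *attempt* with probability $\eta$.
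> 4. An attempt scouts at a uniform round $t$ of the cell. It picks $z'$ with probability $\mu_t(z')$, and nothing with the remaining probability.
> 5. A picked memory is followed until the stretch ends, or until the loss over the $\tau$ rounds followed exceeds $\theta\tau+2m$. This period is a *run*.

**Lemma 2.** *Assume (3). Let $\ell$ be the expected average loss of Algorithm 1, and let $\bar x(z)$ be the average loss of the trajectory starting from $z$. For every separated $\mathcal V$,*

$$
\sum_{z\in\mathcal V}\big(\ell-\bar x(z)-\sigma-12\eta\big)_+\le M/G.
$$

*Proof.* An attempt with a run of length $\tau$ costs at most $\theta\tau+4m$, including scouting and overshoot. Every rule therefore has average loss in $[0,5]$ on a stretch. With $I$ arms and losses in $[0,1]$, Exp3 has expected average regret at most $2.63\sqrt{I\ln I/Q}$ [10, Cor. 3.2]. Here $I=H+1$ and $I\ln I\le H^2$. So in every epoch the algorithm is within $\eta$ of the best rule in expectation. In particular, its expected average loss is at most $1+\eta$.

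*One epoch.* Fix the scale and an epoch. For a trajectory, let $r_i$ be its mean loss in cell $i$, and let $\bar r$ be its mean loss in the epoch. Call it *regular* if the average of $|r_i-\bar r|$ is at most $\eta^2$. Order the regular trajectories of $\mathcal V$ by increasing $\bar r$, and call the first $\lfloor M/G\rfloor$ of them, or all if there are fewer, *exceptional*. We claim that, for every $z\in\mathcal V$, the expected average loss in the epoch is at most

$$
\bar r(z)+\sigma+11\eta+\mathbb 1[z\text{ exceptional}]+\mathbb 1[z\text{ irregular and }\bar r(z)\le1].\tag{4}
$$

The bound $1+\eta$ proves (4) unless $z$ is regular, is not exceptional, and has $\bar r(z)\le1-\sigma-3\eta$. In that case there is a set $\mathcal W\subseteq\mathcal V$ of more than $M/G$ regular trajectories with means at most $\bar r(z)$. Choose a threshold $\theta\in[\bar r(z)+\eta,\bar r(z)+2\eta]$, so that $\theta\le1-\sigma-\eta$.

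Call cell $i$ *safe* for a trajectory if $r_i+\dots+r_{i'}\le\theta(i'-i+1)$ for all $i'\ge i$ in the same stretch. The unsafe cells can be covered greedily by disjoint intervals with mean above $\theta$. For a member of $\mathcal W$, the mean of $r_i-\bar r$ on each such interval exceeds $\eta$. By regularity, at most a fraction $\eta$ of its cells are unsafe. Thus all but a fraction $2\eta$ of the cells are *rich*, meaning safe for at least half of $\mathcal W$.

Suppose cell $i$ is safe for $w\in\mathcal W$. An attempt in this cell picks the trajectory $w$ with probability at least $(1-\sigma-r_i)/M\ge\eta/M$. The resulting run lasts to the end of the stretch. Indeed, in cell $i'$ its length is at least $m(i'-i-1)$, and its loss is at most $\theta m(i'-i+1)$.

These probabilities add over $\mathcal W$, because the trajectories are separated. A rich cell that begins outside a run therefore starts a permanent run with probability at least $\eta^2/(2G)$. The expected number of such cells in a stretch is at most $2G/\eta^2\le\eta Q$.

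Every idle round lies in one of these cells, in a cell that is not rich, or in a cell where a run ends. There are at most $\eta Q$ attempts per stretch in expectation, so the expected idle fraction is at most $4\eta$. The overhead of $4m$ per attempt contributes another $4\eta$. Rule $\theta$ thus has expected average loss at most $\theta+8\eta\le\bar r(z)+10\eta$, which proves (4).

*The random scale.* A trajectory with $\bar x(z)>1$ contributes zero to the sum in the lemma, so assume $\bar x(z)\le1$. Let $\Phi_j$ be the average of $\sqrt{1+r_i}$ over cells of length $XQ^{2j}$. Concavity gives $1\le\Phi_0\le\dots\le\Phi_J\le\sqrt2$.

For an epoch, put $\Gamma=\sqrt{1+\bar r}-\operatorname{avg}_i\sqrt{1+r_i}\ge0$. The mean of $\Gamma$ over scales and epochs is at most $(\sqrt2-1)/J$. If $\bar r\le1$, the Cauchy–Schwarz inequality gives

$$
\big(\operatorname{avg}_i|r_i-\bar r|\big)^2\le\operatorname{avg}_i\big(\sqrt{1+r_i}-\sqrt{1+\bar r}\big)^2\cdot4(1+\bar r)=8(1+\bar r)^{3/2}\,\Gamma\le25\,\Gamma.
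$$

By Markov's inequality, the last indicator in (4) has mean at most $25(\sqrt2-1)/(J\eta^4)\le\eta$. Now average (4) over scales and epochs. The remaining indicators sum over $\mathcal V$ to at most $M/G$. ∎

**One level of RSP.** We next realize the tracking game with actual probes.

**Lemma 3.** *Let $H\ge24$ and $G\ge1$ be integers, and let $\delta\in(0,1)$. There is an integer $R$, with*

$$
\ln R=O\big(\ln(2/\delta)+H^5\ln(HG)+\ln\ln3K\big),
$$

*for which the following holds. Given two $n$-step procedures that are $(\varepsilon_1,Gb)$- and $(\varepsilon_2,b)$-competitive, with $\varepsilon_1,\varepsilon_2\ge0$ and $b>0$, there is an $Rn$-step procedure that is*

$$
\big(\varepsilon_1+12\varepsilon_2/H+7\delta,\ 2b\big)\text{-competitive}.
$$

*Proof.* Lemma 1 yields a baseline $A$ that is both $(\varepsilon_1+\delta,Gb)$- and $(\varepsilon_2+\delta,b)$-competitive. Set $X=\lceil2/\delta\rceil$ and take $N$ from Algorithm 1. A round consists of $B=\lceil2\delta^{-4}\ln(2KN/\delta)\rceil$ blocks, each of the length of $A$. These choices give the stated bound on $R$.

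Let $a_t$ be the expected average cost of repeating $A$ in round $t$. Let $d_t(z)=a_t-c_t(z)$ be the saving of $\pi$ started from $z$ in that round.

Mark each block independently with probability $\delta$. Define $\hat d_t(z)$ as the sum of the trajectory's per-step savings on the marked blocks, divided by $B\delta$. By Hoeffding's inequality, the event

$$
\mathcal E=\{|\hat d_t(z)-d_t(z)|\le\delta\text{ for all }t,z\}
$$

has probability at least $1-\delta$. Play Algorithm 1 with

$$
\varepsilon=\varepsilon_2+2\delta,\qquad x_t(z)=\min\Big\{X,\Big(1-\frac{\hat d_t(z)}{\varepsilon}\Big)_+\Big\},\qquad\sigma=\frac{\varepsilon_1+2\delta}{\varepsilon},\qquad M=\frac{Gb}{\varepsilon}.
$$

To idle, repeat $A$. To scout, probe every step of the round. To follow, run $\pi$ and also probe all steps of the marked blocks, withholding the extra observations from its memory. Each move supplies the feedback that the game requires.

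Given the marks, the losses are fixed in advance. On $\mathcal E$, the cap at $X$ is inactive, and the first guarantee of $A$ implies (3). Off $\mathcal E$, normalize $\mu_t$ if necessary.

Condition on marks in $\mathcal E$, and ignore for now the extra probes made while following. A move with game loss $x$ has expected average cost at most $a_t+\varepsilon(x-1)+\delta$. For any trajectory,

$$
\varepsilon(x_t-1)\le-d_t+\delta+(d_t-\varepsilon)_+.
$$

The excess average cost over trajectory $z$ is therefore at most

$$
\varepsilon\big(\ell-\bar x(z)\big)+2\delta+e(z),
$$

where $e(z)$ is the mean of $(d_t-\varepsilon)_+$ along the trajectory.

The second guarantee of $A$ gives $\sum_{z\in\mathcal V}e(z)\le b$. Lemma 2 bounds $\varepsilon(\ell-\bar x(z))$ by $\varepsilon_1+12\varepsilon_2/H+3\delta$ plus nonnegative remainders, whose sum over $\mathcal V$ is at most $\varepsilon M/G=b$. Finally, average over the marks. The extra probes and the failure of $\mathcal E$ each add at most $\delta$ to the expected average cost. ∎

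**Regret guarantees.** RSP iterates Lemma 3 on a grid of values of $b$, and then applies Lemma 1 to the class $\Pi$. The grid ensures that the factor polynomial in $K$ is paid once, rather than at every level.

**Proposition 1 (Performance guarantee).** *There are universal constants $c>0$ and $T_0$ such that, for $T\ge T_0$, $2\le K\le T^c$ and $\ln|\Pi|\le\sqrt T$, RSP satisfies*

$$
\mathrm{Reg}_T\le T\delta_T,\qquad\delta_T=\exp\Big(-c\sqrt{\ln T\cdot\ln\tfrac{\ln T}{\ln K}}\Big).
$$

*Proof.* Fix $\pi$, an integer $H\ge108^2$ and an even $q\ge2$. Put

$$
\delta=H^{-q},\qquad\nu=12/H,\qquad G=\lceil4H^2K^{2/q}\rceil.
$$

We claim that, for $0\le j\le q$ and $0\le l\le q/2$, some procedure of length $R^j$ is $(\varepsilon_{j,l},b_{j,l})$-competitive, where

$$
\varepsilon_{j,l}=(3\nu)^j\,\nu^{\,l-q/2},\qquad b_{j,l}=\delta\,2^{j-q}G^l.
$$

For $j=0$ this holds because $\varepsilon_{0,l}\ge1$. For $l=q/2$ it holds because $b_{j,l}\ge K$. Otherwise, Lemma 3 combines entries $(j,l+1)$ and $(j,l)$ into entry $(j+1,l)$. Indeed, $7\delta\le\nu^q\le\nu\varepsilon_{j,l}$ for $j<q$, so

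$$
\varepsilon_{j,l+1}+\nu\varepsilon_{j,l}+7\delta=2\nu\varepsilon_{j,l}+7\delta\le\varepsilon_{j+1,l}.
$$

Entry $(q,0)$ has regret per step at most $(108/H)^{q/2}+H^{-q}\le2H^{-q/4}$. Its length $n=R^q$ satisfies

$$
\ln n=O\big(q^2\ln H+qH^6+H^5\ln K+q\ln\ln3K\big).
$$

Choose $H=\lfloor(\ln T/\ln K)^{1/20}\rfloor$ and $q=2\lfloor c_1\sqrt{\ln T/\ln H}\rfloor$. The first term is at most $4c_1^2\ln T$, and the third is at most $c^{3/4}\ln T$. The other two are $o(\ln T)$. For small $c_1$ and $c$ and large $T$, we thus have $H\ge108^2$ and $n\le T^{1/4}$.

Apply Lemma 1 to these procedures, one for each $\pi\in\Pi$, on $\lfloor T/n\rfloor$ blocks with accuracy $4T^{-1/12}$. The regret per step, including leftover steps, is at most $2H^{-q/4}+4T^{-1/12}+T^{-3/4}$. This is at most $\delta_T$ after decreasing $c$. ∎

**Missed query error guarantees.** A standard primal–dual argument [11] turns Proposition 1 into a guarantee for the constrained problem of [1].

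**Proposition 2 (MQE and probing rate).** *Let $\alpha\in[0,1]$ and $n=\lfloor\sqrt T\rfloor$. Suppose that $\Pi$ contains a policy that always probes, and that Proposition 1 applies at horizon $n$. There is an agent such that, on every state sequence,*

$$
\mathbb E\big[N_T(\mathrm{MQE}_T-\alpha)_+\big]=O\big(T\sqrt{\delta_n}\big)
\quad\text{and}\quad
\mathbb E\sum_tP_t\le\sum_tP_t^{\pi,z_1}+O\big(T\sqrt{\delta_n}\big).
$$

*The second bound holds for every $\pi\in\Pi$ and $z_1$ whose run has MQE at most $\alpha$ in each of the successive disjoint windows of $n$ steps.*

*Proof.* Put $v_t=O_t(1-\alpha-P_t)\in[-1,1]$, so that $\sum_tv_t=N_T(\mathrm{MQE}_T-\alpha)$. Let $\Lambda=\delta_n^{-1/2}$ and $W=\lfloor T/n\rfloor$. In window $w$, run RSP with the cost

$$
\frac{P_t+\lambda_w(v_t+1)}{1+2\Lambda},\qquad\lambda_w\in[0,\Lambda].
$$

One extra probe at a uniform step, hidden from RSP, gives an unbiased estimate $\hat v_w\in[-1,1]$ of RSP's window average $\bar v_w$. Starting from $\lambda_1=0$, let $\lambda_{w+1}$ be the projection of $\lambda_w+\Lambda\hat v_w/\sqrt W$ onto $[0,\Lambda]$.

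This gradient update satisfies $\sum_w(\lambda-\lambda_w)\hat v_w\le\Lambda\sqrt W$ for every $\lambda\in[0,\Lambda]$ [12]. Also $\mathbb E|\sum_w(\hat v_w-\bar v_w)|\le\sqrt W$. Hence

$$
\Lambda\,\mathbb E\Big(\sum_w\bar v_w\Big)_+\le\mathbb E\sum_w\lambda_w\bar v_w+2\Lambda\sqrt W.
$$

Apply Proposition 1 in each window, conditionally on $\lambda_w$, and sum. The extra probes and leftover steps number $O(\sqrt T)$. For every comparator as in the statement, we obtain

$$
\mathbb E\Big[\sum_tP_t+\Lambda\Big(\sum_tv_t\Big)_+\Big]\le\sum_tP_t^{\pi,z_1}+O(\Lambda T\delta_n).
$$

This gives the probing bound. Comparing with the always-probing policy and dividing by $\Lambda$ gives the MQE bound. ∎

The slack in Proposition 2 is measured relative to $T$. Unlike the guarantee of [1], it is informative only when outages are not too rare.

## 4. Lower Bound

We now show that a recursion over many time scales can also be used against the agent.

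**Proposition 3 (Converse).** *There is a universal constant $C_0$ with the following property. For $k\ge1$, let $D=3k+4$. There is a problem with cost (1), three actions and at most $8D$ states, and a single policy with at most $4D$ memory states, such that every agent has*

$$
\mathrm{Reg}_T\ge\frac{T^{1-1/k}}{(C_0\ln T)^{2k}}-D\qquad\text{for all }T\ge2^k(k+1)(D+1).
$$

*The policy uses only the last probed state and its age.*

**Setting.** Time is divided into *frames* of $D$ pilot steps followed by one check step. Each frame has a fresh uniform *key* in $\{0,1\}$. A pilot state consists of the key, an alarm bit and a waiting time in $\{2,\dots,2D\}$. The check state consists of the key alone.

The actions are $0$, $1$ and *stop*. An outage is avoided exactly by playing *stop* at a pilot with an alarm, $0$ or $1$ at any other pilot, and the key at the check step. The policy plays the last key it saw, and probes again when the last waiting time it saw has elapsed. Its memory is a key and a countdown. Its response to a check state is irrelevant.

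We draw the state sequence at random. There are $D$ *tokens*, placed on the pilots of each frame by independent uniform bijections. The waiting time at a pilot points to the position of the same token in the next frame. Thus the policy follows one token, and its initial memory can select any token. In each frame every token has a *loss* in $[0,1/4]$, specified below. Its pilot carries an alarm, independently, with probability $1/4$ minus this loss.

**Token game.** In each frame of this game, a player picks a position. It incurs and observes the loss of the token there, and observes that token's next position. It may then *pay* $1/4$ to observe the same information for all positions. The names of the tokens are never shown.

Every agent induces such a player. The player picks the first pilot that the agent probes, or pilot $1$ if there is none. It pays if the agent probes a second pilot, and it generates the keys and alarms itself.

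Let $y_u\le1/4$ be the alarm probabilities in a frame. An unprobed pilot costs at least $y_u$ in expectation, and a probed pilot costs $1/2$. If no pilot is probed, the check step costs at least $1/2$ in expectation. The agent's expected frame cost is therefore at least the expectation of

$$
\sum_uy_u+\tfrac14+\text{the player's loss and payment}.
$$

For the policy this holds with equality. It thus suffices to compare the player with a fixed token. From now on, the player's loss includes its payments.

**Construction.** Let $N=2^J$ with $J\ge1$, and put

$$
g=\frac1{32D(J+1)^2},\qquad\varphi(x)=\frac1{D(1+e^{-x})},\qquad\Delta_0=\frac1{4DN}.
$$

Choose token sets $\mathcal T_k\subset\dots\subset\mathcal T_0$ with $|\mathcal T_k|=2$. Each difference $\mathcal T_i\setminus\mathcal T_{i+1}$ consists of two *decoys* and one *sink*. Two tokens lie outside $\mathcal T_0$. A *level-$i$ block* has a *marked* token $h\in\mathcal T_i$. The other tokens of $\mathcal T_i$ are called *good* for that block.

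A level-0 block is one frame. Good tokens have loss $0$, the marked token has loss $\Delta_0$, and the two tokens outside $\mathcal T_0$ have loss $D\Delta_0$.

A level-$(i+1)$ block with marked token $h$ has $N$ *slots*. Slot $n$ consists of a *separator* of $N^i$ frames in which all losses vanish, followed by a fresh level-$i$ block with marked token $h_n$.

To draw these marks, attach to each dyadic subinterval of $\{1,\dots,N\}$ an independent variable with density proportional to $e^{-(J+1)|\xi|}$. Let $x_n$ be the sum of the $J+1$ variables whose intervals contain $n$. Given $x$, the marks $h_n\in\mathcal T_i$ are independent, and $h_n=u$ with probability

$$
p_n(u)=\begin{cases}\varphi(x_n),&u\in\mathcal T_{i+1}\setminus\{h\},\\ \varphi(x_n+g),&u=h,\\ \varphi(x_n+16Dg),&u\text{ a decoy in }\mathcal T_i\setminus\mathcal T_{i+1}.\end{cases}
$$

The sink receives the remaining probability. This is at least $1/D$, and hence exceeds each of the other probabilities.

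A level-$i$ block has $(i+1)N^i$ frames. By induction, it is *symmetric*: permuting $\mathcal T_i$ gives the law of the block with the correspondingly permuted mark. Set $\beta_0=0$ and

$$
\beta_{i+1}=N\big(\beta_i+\Delta_i\,\mathbb E\varphi(x_1)\big),\qquad\Delta_{i+1}=N\kappa\Delta_i,\qquad\kappa=\mathbb E\big[\varphi(x_1+g)-\varphi(x_1)\big].
$$

Since $\mathbb E|x_1|\le1$, we have $|x_1|\le2$ with probability at least $1/2$. Also $\varphi'\ge1/(23D)$ on $[-3,3]$. Therefore

$$
\frac1{1472D^2(J+1)^2}\le\kappa\le1.\tag{5}
$$

**Lemma 4.** *The expected total losses in a level-$i$ block satisfy the following.*

*(a) A good token loses $\beta_i$, and the marked token loses $\beta_i+\Delta_i$.*

*(b) Every player loses at least $\beta_i$, even if it knows all the initial positions.*

*(c) Suppose that a given token that is not good starts at a given position, and that the other tokens are placed uniformly. Then every player loses at least $\beta_i+\Delta_i$.*

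*Proof.* At level 0, (a) and (b) are immediate. For (c), the given token loses at least $\Delta_0$. Any other position holds a token of loss $D\Delta_0$ with probability at least $1/(D-1)$.

Assume the lemma at level $i$, and consider a level-$(i+1)$ block. Part (a) follows by summing over the slots.

*Separators.* If separator $n$ contains an unpaid frame, let the *anchor* $u_n$ be the token played in the first such frame. Given the past and the anchor's next position, the other tokens are placed uniformly after this frame. Revealing the remaining moves of the separator only relabels positions. Moreover, given $x$, the mark $h_n$ is independent of this past.

Extend $p_n$ by setting $p_n(u)=1$ for $u\notin\mathcal T_i$. Parts (b) and (c) at level $i$ show that the conditional expected loss in slot $n$ is at least

$$
\beta_i+\Delta_i\,p_n(u_n).\tag{6}
$$

If instead the whole separator is paid for, the payment is $N^i/4\ge N\Delta_i$. The following block still costs at least $\beta_i$ in expectation. Since $p_n(u)\ge\varphi(x_n)$ for every $u$, this proves (b).

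For (c), let $u_0$ be the given initial token. Let $\mathcal F_n$ be the event that none of the first $n$ separators is fully paid for. One full payment covers an amount $\Delta_i$ in each of the $N$ slots. By (6), it therefore suffices to prove that, for each $n$,

$$
\mathbb E\Big[\mathbb 1_{\mathcal F_n}\big(p_n(u_n)-\varphi(x_n+g)\big)\Big]\ge0.\tag{7}
$$

*What the player can learn.* Consider the frames after the choice of anchor $u_n$ and before the choice of the next anchor. Describe them by the moves and losses at all positions, together with the paths of $u_n$, of $h_n$, and of the tokens outside $\mathcal T_i$.

By symmetry and uniform placement, the law of this description, given the past, $x$ and $h_n$, depends only on the following *outcome*: whether $u_n=h_n$, or $u_n\in\mathcal T_i\setminus\{h_n\}$, or $u_n$ is a specified token outside $\mathcal T_i$. Given the description, the tokens of $\mathcal T_i\setminus\{u_n,h_n\}$ are assigned uniformly to the remaining paths.

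The player can thus be simulated by one that observes only the outcomes and generates the descriptions itself. After slot $n$, the simulator does one of five things:

- It keeps $u_n$.
- It switches to $h_n$, if $h_n\ne u_n$.
- It switches to a uniform token of $\mathcal T_i\setminus\{u_n,h_n\}$.
- It switches to a token outside $\mathcal T_i$.
- It stops, because the next separator is fully paid for.

Before slot 1, it keeps $u_0$, switches to a uniform other token, or stops. Fix the simulator's random coins.

*Pairing good tokens with a decoy.* The integrand in (7) is negative only when $u_n$ is good, that is, when $u_n\in\mathcal T_{i+1}\setminus\{h\}$. Since $u_0$ is not good, there is then an $r\ge1$ with $u_{r-1}\ne u_r=\dots=u_n$.

Fix $r$, the history $\mathcal H$ of anchors and outcomes before slot $r$, and the outcomes in slots $r,\dots,n-1$. Consider choices for which the simulator switches before slot $r$ and then keeps its token. Let $d\ne u_{r-1}$ be one of the two decoys. For every good token $v$,

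$$
\Pr(\mathcal H,\,u_r=v\mid x)\le2\Pr(\mathcal H,\,u_r=d\mid x).\tag{8}
$$

To check (8), we may assume $v\ne u_{r-1}$. There are three cases.

- If $r=1$, or if $u_{r-1}$ was the mark of slot $r-1$, the switch treats $v$ and $d$ equally.
- A switch to $h_{r-1}$ favors $d$, because $p_{r-1}(d)\ge p_{r-1}(v)$.
- For a switch to a uniform unmarked token, the two probabilities are proportional to $\Pr(h_{r-1}\notin\{u_{r-1},w\}\mid x)$ for $w=v$ and $w=d$. The first exceeds the second by at most $p_{r-1}(d)$. The second is at least $p_{r-1}(d)$, since it includes the sink or the other decoy.

Both sides of (8) depend only on $x_1,\dots,x_{r-1}$.

Partition $\{r,\dots,n\}$ into at most $2(J+1)$ dyadic intervals, and subtract $16Dg$ from each of their variables. This translation produces a sequence $x'$ equal to $x-16Dg$ on $\{r,\dots,n\}$ and to $x$ elsewhere. It reduces the density by a factor of at most $\exp(32Dg(J+1)^2)=e$.

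The fixed outcomes in slots $r,\dots,n-1$ have the same probability for the decoy under $x'$ as for a good token under $x$. Under $x$, a good token contributes $-[\varphi(x_n+g)-\varphi(x_n)]$ to the integrand in (7). Under $x'$, the decoy contributes

$$
\varphi(x_n)-\varphi\big(x_n-(16D-1)g\big)\ge\frac{15D}{e}\big[\varphi(x_n+g)-\varphi(x_n)\big].
$$

Here we used $|(\ln\varphi')'|\le1$ and $16Dg\le1$.

There are at most $D$ good tokens. By (8) and the density bound, their total weight is at most $2eD$ times the weight of the decoy under $x'$. Since $15>2e^2$, the combined contribution is nonnegative after integrating over the noise. Distinct choices of $r$, $\mathcal H$ and the outcomes give disjoint events, and all remaining contributions are nonnegative. This proves (7). ∎

*Proof of Proposition 3.* Take the largest $J$ with $(D+1)(k+1)N^k\le T$. Use one level-$k$ block, followed by frames with zero losses.

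Telling the player the initial position of the marked token can only help it. By Lemma 4, its expected loss exceeds that of the good token by at least

$$
\Delta_k=\frac{(N\kappa)^k}{4DN}.
$$

An incomplete last frame changes the regret by at most $D$. Our choice of $J$ gives

$$
N^k\ge\frac{T}{2^k(D+1)(k+1)},\qquad N\le T^{1/k},\qquad D(J+1)\le14\log_2T.
$$

Substituting these bounds and (5) proves the claim on average over the random state sequence, and hence for some fixed sequence. ∎

For fixed $k$, Proposition 3 gives regret $T^{1-1/k-o(1)}$ on a fixed state space. Letting $k$ grow yields the main result.

**Theorem 1 (Minimax regret).** *Fix $\gamma\in(0,1)$. As $T\to\infty$, uniformly over $\sqrt{\ln T}\le K\le\exp((\ln T)^{1-\gamma})$,*

$$
\mathrm{Reg}^*(T,K)=T\exp\Big(-\Theta\big(\sqrt{\ln T\,\ln\ln T}\big)\Big),
$$

*with implied constants depending only on $\gamma$.*

*Proof.* The upper bound follows from Proposition 1, because $\ln(\ln T/\ln K)\ge\gamma\ln\ln T$. For the lower bound, take $k=\lceil\sqrt{\ln T/\ln\ln T}\,\rceil$ in Proposition 3. For large $T$, its policy has at most $4D\le\sqrt{\ln T}$ memory states. ∎

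## 5. Conclusions

For state sequences fixed in advance, we determined the minimax regret of state probing up to a constant in the exponent, over a wide range of memory sizes. Paid observations overcome the logarithmic barrier of bandit feedback, but they do not restore a polynomial rate that is uniform over state spaces. The exact rate for constant $K$ remains open, as does a factor $\sqrt{\ln\ln T}$ in the exponent when $K$ is a power of $T$. Our guarantees do not cover dynamics that react to the agent's actions.

## References

[1] P. Talli, P. Popovski, and O. Simeone, "Risk-aware online conformal state probing," arXiv:2609.25889, 2026.

[2] P. Talli et al., "Pragmatic communication for remote control of finite-state Markov processes," *IEEE J. Sel. Areas Commun.*, 2025.

[3] S. Gollapudi, K. Kollias, K. Munagala, and A. Sinop, "Efficient online conformal selection with limited feedback," arXiv:2605.14953, 2026.

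[4] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, 1992.

[5] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[6] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *Proc. FOCS*, 2014, arXiv:1407.7635.

[7] B. Peng and F. Zhang, "Online prediction in sub-linear space," *Proc. SODA*, 2023.

[8] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," *Proc. STOC*, 2014.

[9] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," *Proc. STOC*, 2010.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[11] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, 2012.

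[12] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.
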